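\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exa}[thm]{Example}
\newtheorem{mydef}{Definition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\tO}{\widetilde{O}}

\title{Treewidth and Temperature Determine\\ the Cost of Mixed Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal MAP and planning under partial observation nest sum and max operators that do not commute. Variable elimination must follow the order prescribed by the query, and takes exponential time even on chains. The same is true of the annealed problem behind variational methods, in which every max is softened to a temperature $\epsilon>0$. We show that at positive temperature the elimination order can be bypassed. For every order, with any number of alternations, the annealed value can be estimated to inverse-polynomial accuracy in randomized time $\exp(\tO(\epsilon^{-1}\log D))$, where $D$ is the size of the largest table in an \emph{unconstrained} junction tree. For bounded treewidth, polynomially large state spaces and fixed $\epsilon$, the time is $n^{O(\log n\log\log n)}$. At zero temperature, we obtain a quasi-polynomial approximation scheme for max-sum problems of bounded treewidth whose optimal policy is stable under a constant perturbation. This includes partially observable Markov decision processes with a constant multiplicative action gap, with no assumption on observability or mixing. Under the randomized exponential time hypothesis, the exponents of both algorithms are optimal up to logarithmic factors.
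\end{abstract}

\section{Introduction}

The cost of ordinary inference in a graphical model is governed by its graph. Given a junction tree whose largest table has $D$ entries, the partition function and the most probable configuration can both be computed in time polynomial in $D$ and the number $n$ of variables \citep{Koller}. Sums commute with sums and maxima with maxima, so the variables can be eliminated in whatever order suits the graph.

\emph{Mixed-inference} problems use both operators, in an order fixed by the query. Marginal MAP maximizes over some variables after summing out the others. Influence diagrams and partially observable Markov decision processes (POMDPs) alternate between the two operators many times. Variable elimination is then exponential in the \emph{constrained} induced width, which can be linear in $n$ on a chain. Marginal MAP is in fact NP-hard on trees \citep{Park,deCampos}, and finite-horizon POMDPs are PSPACE-hard although their graphs have bounded treewidth \citep{PT}.

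\citet{LI13} approach marginal MAP through a dual representation involving a conditional entropy. They derive their message passing algorithms from an \emph{annealed} version of this dual, in which the max nodes receive a temperature $\epsilon>0$. Annealing does not make the operators commute, and it leaves the constrained width unchanged, so their algorithms rely on Bethe and tree-reweighted approximations even on trees. This leaves a basic question open. Is mixed inference hard because of its elimination order, or because of its zero temperature?

\textbf{Contributions.}
We show that the temperature is responsible, and we determine its price. At temperature $\epsilon$, mixed inference in any order can be approximated in time $\exp(\tO(\epsilon^{-1}\log D))$ (Theorem~\ref{thm:main}). The constrained width and the number of alternations do not appear in the bound. The theorem allows every variable to have its own temperature.

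We then return to zero temperature. Every max-sum problem has upper and lower bounds that can be computed in this time, together with a policy that attains the lower bound (Theorem~\ref{thm:sandwich}). When the optimal policy is stable, the two bounds are already close at an inverse-logarithmic temperature, which gives a quasi-polynomial algorithm for bounded treewidth (Theorem~\ref{thm:stable}). Finally, we prove conditional lower bounds that match both exponents up to logarithmic factors (Theorem~\ref{thm:lower}). Table~\ref{tab:summary} collects the results.

\begin{table}[t]\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}\hline
Problem Type & Upper Bound & Conditional Lower Bound\\\hline
Annealed, any order & $\exp(\tO(\epsilon^{-1}\log D))$ & $\exp(\Omega(\epsilon^{-1}\log D))$\\\hline
$\gamma$-stable max-sum, any order & $\exp(\tO(\gamma^{-1}\log q\log D))$ & $\exp(\Omega(\gamma^{-1}\log q\log D))$\\\hline
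\end{tabular}
\caption{Worst-case time to estimate the logarithmic value of a mixed-inference problem to within $\delta$. Here $q$ is the largest number of states of a variable, and $\tO$ hides factors polynomial in $\log(n/\delta)$ and $\log\log D$. Variable elimination takes time $\exp(\Omega(n))$ on both problems, even on chains.}
\label{tab:summary}
\end{table}

\textbf{Related Work.}
Exact elimination algorithms for nested operators are exponential in a width that respects the order of the query \citep{Dechter,Park,FAQ}. Better results are known for a single alternation. Marginal MAP has an approximation scheme when $D$ is constant, with a running time whose exponent grows with $D$ \citep{deCampos,Maua}. When $1/\epsilon$ is an integer, annealed marginal MAP becomes a sum-inference problem if the sum nodes are replicated $1/\epsilon$ times \citep{Doucet}. A sum of maxima on a chain can count the words accepted by a nondeterministic automaton, a problem with a fully polynomial randomized approximation scheme \citep{Arenas}. These algorithms are faster than ours where they apply. For POMDPs, \citet{GMR} give a quasi-polynomial planning algorithm under an observability assumption that makes the filter forget its past. We make no such assumption, and our elimination order need not follow the graph. We are not aware of an earlier subexponential algorithm that achieves constant error for the annealed problem in arbitrary order, even on chains.

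Our proof builds on several known ideas. Weighted elimination and its dual come from \citet{LI11}, and our basic iteration extends the proximal point method of \citet{LI13}; see \citet{LI12} for its use in decision problems. Linear and locally quadratic convergence of related iterations is known from relative smoothness \citep{LFN} and from entropy-regularized Markov decision processes \citep{Cen}. \citet{SJ} showed that crude approximations to a self-reducible \emph{sum} can be refined to accurate ones, and Section~\ref{sec:refine} extends this principle to nested norms. Evaluating iterates only at the histories where they are needed appears in \citet{ZJ}, and recursive linearization of soft value functions in \citet{Grill}. Their bounds are exponential in the (effective) horizon when the total error is constant. Our use of balanced separators follows recursive conditioning \citep{Darwiche}.

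Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:refine} and~\ref{sec:recursion} prove it. Section~\ref{sec:zero} treats zero temperature, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Background}\label{sec:background}

\subsection{Graphical Models and Junction Trees}

Let $V=\{1,\dots,n\}$ with $n\ge2$. Variable $x_i$ takes values in a finite set $\X_i$, and $q=\max_i|\X_i|\ge 2$. A model consists of nonnegative rational tables $\psi_\alpha$ on nonempty sets $\alpha\subseteq V$, and its potential is
\[
\theta(x)=\sum_\alpha\log\psi_\alpha(x_\alpha)\in[-\infty,\infty).
\]
Two nodes are adjacent in the graph $G$ if they share a factor. We are given a junction tree (tree decomposition) of $G$, and $D\ge q$ denotes the largest number of joint states of one of its clusters. For width $k$ we have $D\le q^{k+1}$. \emph{The junction tree need not be compatible with any order on the variables.} After polynomial preprocessing, which we omit from the running times, there are at most $n$ clusters with one factor each.

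We use two standard facts. First, max-inference takes time $\mathrm{poly}(n,D)$, also when some variables are clamped. Second, for every $U\subseteq V$ one can find in polynomial time a cluster whose removal splits $G[U]$ into components of size at most $|U|/2$ \citep{RS}.

Running times count arithmetic operations, including $\exp$ and $\log$. Our algorithms tolerate small relative errors and involve no cancellation, so floating-point numbers with polynomially many bits suffice. An estimate of $-\infty$ to within a finite error is required to equal $-\infty$.

\subsection{Weighted Elimination and Its Dual}

Number the variables in the order of the query, so that $x_n$ is eliminated first. Give each a \emph{weight}, or temperature, $w_i\in[0,1]$. Define a function $Q$ on prefixes by $Q(x_{1:n})=\theta(x)$ and
\begin{equation}\label{eq:Q}
Q(x_{1:i-1})=w_i\log\sum_{x_i}\exp\big(Q(x_{1:i})/w_i\big),
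\end{equation}
where $w_i=0$ stands for the maximum over $x_i$. The \emph{value} of the problem is $\Phi_w(\theta)=Q(\emptyset)$. Each operator in \eqref{eq:Q} is monotone and commutes with adding constants. Hence an additive error of at most $\eta$ in the values at one depth causes an error of at most $\eta$ at all smaller depths.

Applying the Gibbs variational formula at each step gives the dual form \citep{LI11}
\begin{equation}\label{eq:dual}
\Phi_w(\theta)=\max_\tau\Big\{\E_\tau[\theta(x)]+\sum_{i}w_iH_\tau(x_i\mid x_{1:i-1})\Big\},
\end{equation}
where $\tau$ ranges over all joint distributions. For positive weights the maximum is attained by
\begin{equation}\label{eq:tau}
\tau(x_i\mid x_{1:i-1})=\exp\big((Q(x_{1:i})-Q(x_{1:i-1}))/w_i\big).
\end{equation}
By \eqref{eq:dual}, increasing $w_i$ by $t$ increases $\Phi_w$ by an amount in $[0,t\log|\X_i|]$.

A \emph{subproblem} $(U,y)$ is obtained by clamping the variables outside $U$ to $y$ and keeping the factors that meet $U$. Its variables keep their weights and relative order. We write $\Phi(U,y)$ for its value, which is zero if $U$ is empty.

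\subsection{Max-Sum Problems}

Partition $V$ into sum nodes $A$ and max nodes $B$, interleaved in any way. Let $\Phi^\epsilon$ be the value for $w_i=1$ on $A$ and $w_i=\epsilon$ on $B$. We call $\Phi^0$ a \emph{max-sum problem} and $\Phi^\epsilon$ its \emph{annealed} version. A \emph{policy} $\pi$ gives a distribution on $x_i$ for every $i\in B$ and every history $x_{1:i-1}$. By backward induction,
\[
\Phi^0=\max_\pi\log J(\pi),\qquad J(\pi)=\sum_xe^{\theta(x)}\prod_{i\in B}\pi(x_i\mid x_{1:i-1}).
\]
If $B$ precedes $A$, then $\Phi^0$ is marginal MAP and $\Phi^\epsilon$ is the smoothed objective of \citet{LI13}.

\begin{exa}[POMDPs]\label{exa:pomdp}
Take hidden states $s_0,\dots,s_h$, actions $a_t$ and observations $o_t$, with factors $p(s_0)$ and $p(s_t,o_t\mid s_{t-1},a_t)\exp(r_t(s_{t-1},a_t,s_t))$. Order the variables as $a_1,o_1,\dots,a_h,o_h,s_0,\dots,s_h$, and let the actions be the max nodes. The treewidth is at most three, and $J(\pi)=\E_\pi\exp(\sum_tr_t)$. Rewards in $\{0,-\infty\}$ give the probability of reaching a goal or of avoiding failure. For $0<\epsilon<1$, H\"older's inequality gives $\max_\pi\sum_a\pi(a)^{1-\epsilon}f(a)=\|f\|_{1/\epsilon}$ for $f\ge 0$, and so
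\[
\Phi^\epsilon=\max_\pi\log\E_\pi\exp\Big(\sum_t\big[r_t-\epsilon\log\pi(a_t\mid a_{1:t-1},o_{1:t-1})\big]\Big).
\]
This is the regularized risk-sensitive objective of \citet{IK}, here under partial observation.
\end{exa}

\section{An Approximation Scheme for Every Elimination Order}\label{sec:main}

The running time of our algorithm depends on the weights only through the following quantity.

\begin{mydef}
The \emph{temperature ratio} of $w$ is the least $\kappa\ge1$ such that $w_j\le\kappa w_i$ whenever $i\le j$.
\end{mydef}

Thus $\kappa$ measures how much colder an outer variable can be than an inner one. Pure sum- and max-inference have $\kappa=1$, every annealed max-sum problem has $\kappa\le1/\epsilon$, and marginal MAP has $\kappa=\infty$.

\begin{thm}\label{thm:main}
There is a randomized algorithm that, given a model, a junction tree, weights with temperature ratio $\kappa<\infty$, and $\delta\in(0,1)$, estimates $\Phi_w(\theta)$ to within $\delta$ with probability at least $3/4$. With $N=nD/\delta$, its running time is
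\[
N^{O(\kappa\Lambda)},\qquad\text{where}\quad\Lambda=\log\Big(\frac{n\log_2q}{\delta}\Big)\,\log(\kappa\log N).
\]
\end{thm}

\textbf{Remark 1.} For $\kappa>n$ one can enumerate all configurations, so the time is $\exp(\tO(\kappa\log D))$ in all cases. If $\kappa$ is fixed and $D$ and $1/\delta$ are polynomial in $n$, it is $n^{O(\log n\log\log n)}$. On planar graphs with fixed $q$, it is $\exp(\tO(\kappa\sqrt n))$. The potentials may be arbitrarily strong and may contain zeros.

\textbf{Remark 2.} The theorem applies to every $Q(x_{1:i})$, since clamping increases neither $D$ nor $\kappa$. Taking medians of independent runs makes the failure probability exponentially small.

The proof starts from a property of separators that holds in every order.

\begin{lem}\label{lem:sep}
Suppose all weights are at most $m$, where $m>0$, and let $C\subseteq V$. For each assignment $s\in\X_C$, let $Q_s$ be given by \eqref{eq:Q} for the model with the additional constraint $x_C=s$. Put $Z^*=\exp(Q/m)$ and $\bar Z=\sum_s\exp(Q_s/m)$.
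\begin{enumerate}
\item[{\rm (i)}] At every prefix, $Z^*\le\bar Z\le|\X_C|\,Z^*$ and $\bar Z(x_{1:i-1})\ge\|\bar Z(x_{1:i-1},\cdot)\|_{m/w_i}$.
\item[{\rm (ii)}] Let $V_1,\dots,V_r$ be the components of $G-C$. If $x_{1:i}$ disagrees with $s$, then $Q_s(x_{1:i})=-\infty$. Otherwise $Q_s(x_{1:i})$ is the sum of the log-factors determined by $(x_{1:i},s)$ and of the $r$ values $\Phi(V_j\setminus\{1,\dots,i\},y)$, where $y$ is any extension of $(x_{1:i},s)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:Q}, the value of $Z^*$ at $x_{1:i-1}$ is the $\ell_{m/w_i}$ norm of its values at the extensions $x_{1:i}$, and the same holds for each $\exp(Q_s/m)$. Since $m/w_i\in[1,\infty]$, the triangle inequality gives the last claim. On full configurations $\bar Z=Z^*$, so backward induction gives $\bar Z\ge Z^*$. Monotonicity gives $Q_s\le Q$, and hence the upper bound.

(ii) Once $x_C$ and $x_{1:i}$ are fixed, the potential is a constant plus one function for each set $V_j\setminus\{1,\dots,i\}$. Eliminating a variable acts on the one function that contains it and leaves the others unchanged. This holds however the sets are interleaved.
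\end{proof}

Conditioning on a separator therefore splits the problem into independent parts, at the price of an error of $m\log D$. Repeated splitting would accumulate an error of order $n\log D$. We instead remove the error after every split, by the procedure of the next section.

\section{Refining a Bound by Proximal Point Methods}\label{sec:refine}

\subsection{Policies and Guides}

In this section we work on a search tree, which is too large to be written down. Its leaves all have the same depth, at most $n$, and each node has at most $q$ children. Each internal node $u$ has a weight $w_u\in[\epsilon,1]$, where $0<\epsilon\le1/2$. For a nonnegative function $f$ on the nodes, put
\[
\|f\|_u=\Big(\sum_{c}f(c)^{1/w_u}\Big)^{w_u},
\]
where $c$ ranges over the children of $u$. Nonnegative values $Z^*$ are given at the leaves and are extended by $Z^*(u)=\|Z^*\|_u$. We want the value at the root.

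\begin{mydef}
A function $g$ is a \emph{$K$-guide} if $Z^*\le g\le KZ^*$ at all nodes, and $\|g\|_u\le e^{1/n}g(u)$ at all internal nodes $u$.
\end{mydef}

A guide vanishes exactly where $Z^*$ does. We delete these nodes and assume from now on that $Z^*>0$.

On the search tree, a policy $\pi$ assigns to every internal node $u$ a positive distribution $\pi_u$ on its children. The \emph{greedy policy} of a positive function $f$ is $\pi[f]_u(c)=(f(c)/\|f\|_u)^{1/w_u}$. The optimal policy is $\pi^*=\pi[Z^*]$, as in \eqref{eq:tau}. Each policy defines a pure sum-inference problem,
\begin{equation}\label{eq:Zpi}
Z^\pi(u)=\sum_c\pi_u(c)^{1-w_u}Z^\pi(c),\qquad Z^\pi=Z^*\text{ at the leaves}.
\end{equation}
H\"older's inequality gives
\begin{equation}\label{eq:holder}
Z^\pi(u)\le\|Z^\pi\|_u,
\end{equation}
and hence $Z^\pi\le Z^*$. We measure the error of $\pi$ at a node $v$ in two ways:
\[
\Delta_\pi(v)=\log\frac{Z^*(v)}{Z^\pi(v)},\qquad d_\pi(v)=\E_v\sum_u\KL(\pi^*_u\,\|\,\pi_u).
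\]
Here $\E_v$ is the expectation over a path from $v$ to a leaf drawn from $\pi^*$, and $u$ ranges over the internal nodes of this path. Both quantities are nonnegative, and $d_\pi(v)$ is the KL divergence between the path distributions of $\pi^*$ and $\pi$.

\subsection{Convergence Guarantees}

The next three lemmas give a starting point, a linearly convergent step and a quadratically convergent step. None of their bounds depends on the depth of the tree.

\begin{lem}\label{lem:init}
If $g$ is a $K$-guide, then $d_{\pi[g]}\le\epsilon^{-1}\log(eK)$ at every node.
\end{lem}

\begin{proof}
For every edge $(u,c)$,
\[
w_u\log\frac{\pi^*_u(c)}{\pi[g]_u(c)}=\log\frac{Z^*(c)}{g(c)}-\log\frac{Z^*(u)}{\|g\|_u}\le\log\frac{Z^*(c)}{g(c)}-\log\frac{Z^*(u)}{g(u)}+\frac1n .
\]
Along any path the right side sums to at most $\log K+1$. Therefore $\E_v\sum_uw_u\KL(\pi_u^*\|\pi[g]_u)\le\log(eK)$. Each divergence is nonnegative and $w_u\ge\epsilon$, which gives the claim.
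\end{proof}

\begin{lem}\label{lem:prox}
Define the \emph{proximal update} of $\pi$ by $\pi^+_u(c)=\pi_u(c)^{1-w_u}Z^\pi(c)/Z^\pi(u)$. At every node,
\[
d_{\pi^+}+\Delta_\pi\le(1-\epsilon)\,d_\pi\qquad\text{and}\qquad\Delta_{\pi^+}\le\Delta_\pi .
\]
In particular, $\Delta_\pi\le d_\pi$ for every policy.
\end{lem}

\begin{proof}
Since $w_u\log\pi^*_u(c)=\log(Z^*(c)/Z^*(u))$, every edge satisfies
\[
\log\frac{\pi^*_u(c)}{\pi^+_u(c)}=(1-w_u)\log\frac{\pi^*_u(c)}{\pi_u(c)}+\Delta_\pi(c)-\Delta_\pi(u).
\]
We sum along a path from $v$, use that $\Delta_\pi=0$ at the leaves, and take expectations:
\[
d_{\pi^+}(v)+\Delta_\pi(v)=\E_v\sum_u(1-w_u)\KL(\pi^*_u\|\pi_u)\le(1-\epsilon)\,d_\pi(v).
\]
For the second claim, let $\E_v^+$ be the expectation over a path drawn from $\pi^+$. The path ending at a leaf $z$ has probability $Z^*(z)\prod_{(u,c)}\pi_u(c)^{1-w_u}/Z^\pi(v)$. By Jensen's inequality,
\[
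\frac{Z^{\pi^+}(v)}{Z^\pi(v)}=\E_v^+\prod_{(u,c)}\Big(\frac{\pi^+_u(c)}{\pi_u(c)}\Big)^{1-w_u}\ge\exp\Big(\E_v^+\sum_u(1-w_u)\KL(\pi^+_u\|\pi_u)\Big)\ge1.\qedhere
\]
\end{proof}

\textbf{Remark.} For annealed marginal MAP, the update of the path distribution is $\tau^+(x)\propto e^{\theta(x)}\tau(x_B)^{1-\epsilon}$. This is the proximal step of \citet{LI13} with coefficient $1-\epsilon$, applied to their annealed free energy.

\begin{lem}\label{lem:greedy}
If $\Delta_\pi\le a$ at every node and $a\le\epsilon$, then $\pi'=\pi[Z^\pi]$ satisfies $d_{\pi'}\le(a/\epsilon)^2$ at every node.
\end{lem}

\begin{proof}
The function $Y=(Z^\pi/Z^*)^{1/\epsilon}$ takes values in $[y_0,1]$, where $y_0=e^{-a/\epsilon}$. Fix an internal node $u$, put $p=\epsilon/w_u\le1$, and let $\E$ average over $c\sim\pi^*_u$. By \eqref{eq:holder} and concavity,
\[
Y(u)^p\le\E[Y(c)^p]\le(\E Y(c))^p,
\]
so $Y(u)\le\E Y(c)$. Moreover, $\pi'_u(c)/\pi^*_u(c)=Y(c)^p/\E[Y(c)^p]$, which gives
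\[
\KL(\pi_u^*\|\pi'_u)=\log\E[Y(c)^p]-p\,\E\log Y(c)\le p\big(\log\E Y(c)-\E\log Y(c)\big).
\]
The function $\phi(y)=y/y_0-\log y$ is nondecreasing on $[y_0,1]$. The expression in parentheses is nonnegative and equals $\E\phi(Y(c))-\phi(\E Y(c))$. Hence
\[
\KL(\pi_u^*\|\pi'_u)\le\E\phi(Y(c))-\phi(Y(u)).
\]
This telescopes along a path, so $d_{\pi'}\le\phi(1)-\phi(y_0)=e^{a/\epsilon}-1-a/\epsilon\le(a/\epsilon)^2$.
\end{proof}

\subsection{Evaluating the Iterates on Demand}

Both updates need the sums $Z^\pi$, which have exponentially many terms. The guide lets us estimate them by a particle filter. The following is a version of the theorem of \citet{SJ}, and is proved in Appendix~\ref{app:particle}.

\begin{lem}\label{lem:particle}
Suppose $g/R\le Z^\pi\le g$ at all nodes, and let $\eta,\beta\in(0,1/2]$. For any node $v$, one can estimate $\log Z^\pi(v)$ to within $\eta$, with probability at least $1-\beta$, using $O(n^4qR\eta^{-2}\log(1/\beta))$ queries to $\pi$, $g$ and the leaf values. The running time is polynomial in this number.
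\end{lem}

Algorithm~\ref{alg:refine} combines these steps. It defines a short sequence of exponentially large tables, but computes only the entries on which the output depends.

\begin{algorithm}[t]
\caption{Refinement of a $K$-Guide to Accuracy $\delta$}\label{alg:refine}
\begin{algorithmic}
\STATE Set $\rho=\epsilon^{-1}\log(eK)$, \ $T_1=\lceil\epsilon^{-1}\log(8\rho/\epsilon^2)\rceil$, \ $T=T_1+\lceil\log_2\log_2(4/\delta)\rceil$.
\STATE Set $\zeta=\epsilon^3\delta/(8T)$, \ $\eta=\epsilon\zeta/(2n)$, and $\pi^0=\pi[g]$.
\FOR{$t=0,\dots,T$}
\STATE 1. Let $\hat Z^t(v)$ be the estimate of $Z^{\pi^t}(v)$ given by Lemma~\ref{lem:particle}, with accuracy $\eta$ and with
\[R=R_t=(eK)^{1+1/(\epsilon(t+1))}.\]
\STATE 2. If $t<T_1$, let $\pi^{t+1}_u(c)\propto\pi^t_u(c)^{1-w_u}\hat Z^t(c)$. Otherwise let $\pi^{t+1}=\pi[\hat Z^t]$.
\ENDFOR
\STATE Return $\log\hat Z^T(\mathrm{root})$.
\STATE \emph{An entry $\hat Z^t(v)$ or $\pi^t_u$ is computed only when first requested, and is then stored.}
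\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:refine}
Given a $K$-guide and $\delta,\beta\in(0,1/2]$, Algorithm~\ref{alg:refine} estimates $\log Z^*(\mathrm{root})$ to within $\delta$ with probability at least $1-\beta$. The number of operations, including queries to the guide and the leaves, is
\[
\Big(\frac{nqK\log(1/\beta)}{\epsilon\delta}\Big)^{O(T)},\qquad T=O\Big(\frac1\epsilon\log\frac{\log(eK)}{\epsilon}+\log\log\frac4\delta\Big).
\]
\end{thm}

\begin{proof}
Give each table entry its own random bits. The output is then the same as if all tables were filled in order, and we analyze that process. Call $\hat Z^t$ \emph{accurate} if all its entries are within a factor $e^{\pm\eta}$ of $Z^{\pi^t}$. Write $d_t$ and $\Delta_t$ for $d_{\pi^t}$ and $\Delta_{\pi^t}$.

If $\hat Z^t$ is accurate, each probability in $\pi^{t+1}$ is within a factor $e^{\pm2\eta/\epsilon}=e^{\pm\zeta/n}$ of the exact update of $\pi^t$. A path has at most $n$ edges, so $d_{t+1}$ and $\Delta_{t+1}$ exceed their values under the exact update by at most $\zeta$. The bounds on $\pi^t$ below hold at every node, and assume only that the tables before $\hat Z^t$ are accurate.

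\emph{Proximal phase.} Lemma~\ref{lem:init} gives $d_0\le\rho$. For $t<T_1$, Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:inexact}
d_{t+1}+\Delta_t\le(1-\epsilon)d_t+\zeta,\qquad\Delta_{t+1}\le\Delta_t+\zeta .
\end{equation}
Hence $d_{T_1}\le e^{-\epsilon T_1}\rho+\zeta/\epsilon\le\epsilon^2/4$. Now let $t\le T_1$. Summing the first inequality and using $\Delta_t\le d_t$, we get $\sum_{s\le t}\Delta_s\le\rho+t\zeta$. The second gives $\Delta_t\le\Delta_s+t\zeta$ for $s\le t$. Since $(t+1)\zeta\le1$, we conclude that
\begin{equation}\label{eq:gap}
\Delta_t\le\frac{\rho}{t+1}+1 .
\end{equation}

\emph{Greedy phase.} Put $y_t=2\epsilon^{-2}\max_vd_t(v)$, so that $y_{T_1}\le1/2$. If $t\ge T_1$ and $y_t\le1/2$, Lemma~\ref{lem:greedy} applies with $a=\max_vd_t(v)$ and gives
\[
y_{t+1}\le y_t^2/2+2\zeta/\epsilon^2\le\max\{y_t^2,\ \delta/4\}.
\]
Thus $y_{T_1+j}\le\max\{2^{-2^j},\delta/4\}$. In particular \eqref{eq:gap} continues to hold, and $\Delta_T\le d_T\le\delta/4$. If $\hat Z^T$ is also accurate, the output has error at most $\delta/4+\eta\le\delta$.

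\emph{Probability of failure.} By \eqref{eq:gap} and the definition of a guide, $g/R_t\le Z^{\pi^t}\le g$. So Lemma~\ref{lem:particle} applies to $\hat Z^t$ whenever the earlier tables are accurate. We allow each entry a failure probability $\beta/((T+1)q^{n+1})$. By a union bound, all tables are accurate with probability at least $1-\beta$.

\emph{Cost.} Let $P=nqK\log(1/\beta)/(\epsilon\delta)$. An entry of $\hat Z^t$ requests $P^{O(1)}R_t$ entries of $\pi^t$, of $g$ and of the leaves. An entry of $\pi^{t}$ requests at most $q+1$ entries from the previous iteration, or of $g$ if $t=0$. The total cost is therefore $(P^T\prod_tR_t)^{O(1)}$. Now $\prod_tR_t\le(eK)^{T+1+(1+\log(T+1))/\epsilon}$. Since $\log T\le\log(1/\epsilon)+\epsilon T$ and $T\ge\epsilon^{-1}\log(8/\epsilon)$, this exponent is $O(T)$.
\end{proof}

\section{Recursion on Separators}\label{sec:recursion}

Lemma~\ref{lem:sep} builds a guide from subproblems of half the size, and Theorem~\ref{thm:refine} turns the guide into an accurate value. The guide needs an accuracy of order $1/n$ regardless of the accuracy we ask for in the result. This is why errors do not accumulate over the splits. To handle weights of different magnitudes, we also group the variables by scale.

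\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\kappa\le n$, since otherwise enumeration meets the bound.

\emph{Levels.} Let $m_i=\max_{j\ge i}w_j$. This sequence is nonincreasing, and $m_i/\kappa\le w_i\le m_i$. Put
\[
L=\Big\lceil\log_2\frac{2n\log_2q}{\delta}\Big\rceil,\qquad\xi=\frac{2^{-L}}{2n^2L}.
\]
Variable $i$ has \emph{level} $b\in\{0,\dots,L-1\}$ if $2^{-b-1}<m_i\le2^{-b}$, and level $L$ if $m_i\le2^{-L}$. We set the weights on level $L$ to zero. By \eqref{eq:dual} this changes the value by at most $n2^{-L}\log q\le\delta/2$. The level of a subproblem is the level of its first variable, or $L$ if it has none.

We show by induction on $|U|$ how to estimate the value of a subproblem $(U,y)$ of level $b$ to within $(L-b)\xi$. As $L\xi\le\delta/2$, this suffices. A subproblem of level $L$ is a max-inference problem and is solved exactly. Let $b<L$, put $m=2^{-b}$, and let $Q$ refer to the subproblem.

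\emph{The search tree.} The variables of level $b$ form an initial segment of $U$. Consider the tree of their partial assignments, with weights $w_i/m\in[1/(2\kappa),1]$. Its values are $Z^*=\exp(Q/m)$. At a leaf, $Q$ is an explicit sum of log-factors plus the value of a smaller subproblem of level at least $b+1$. We replace that value by its recursive estimate, and write $\tilde Z$ for the tree values determined by these estimated leaves. At every node,
\begin{equation}\label{eq:leaf}
e^{-(L-b-1)\xi/m}Z^*\le\tilde Z\le e^{(L-b-1)\xi/m}Z^*.
\end{equation}
In particular, $\tilde Z$ is within a factor $e^{\pm1/2}$ of $Z^*$.

\emph{The guide.} Choose $C\subseteq U$, contained in a cluster, such that the components of $G[U]-C$ have size at most $|U|/2$. The same $C$ is used at all nodes of the search tree. All weights in $U$ are at most $m$, so Lemma~\ref{lem:sep} applies to the subproblem. By part (ii), each of the at most $D$ terms of $\bar Z(u)$ is determined by at most $n$ subproblems, each of size at most $|U|/2$ and level at least $b$. Their recursive estimates determine $\bar Z(u)$ to within a factor $e^{\pm nL\xi/m}$, and $nL\xi/m\le1/(2n)$. Let $g(u)$ be $e$ times this estimate. Part (i) and \eqref{eq:leaf} give
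\[
\tilde Z\le g\le e^2D\,\tilde Z,\qquad\|g\|_u\le e^{1+1/(2n)}\|\bar Z\|_u\le e^{1+1/(2n)}\bar Z(u)\le e^{1/n}g(u).
\]
So $g$ is an $e^2D$-guide for $\tilde Z$. If $g$ vanishes at the root we return $-\infty$. Otherwise we apply Theorem~\ref{thm:refine} with $\epsilon=1/(2\kappa)$ and accuracy $\xi$, and multiply the result by $m\le1$. By \eqref{eq:leaf}, the total error is at most $(L-b)\xi$.

\emph{Probability of failure and cost.} Each subproblem uses its own random bits, and its estimate is stored once computed. There are at most $(q+1)^n$ subproblems. With $\beta=(q+1)^{-n}/4$, all estimates are correct with probability at least $3/4$.

Since $1/\xi$, $\kappa$ and $\log(1/\beta)$ are all $N^{O(1)}$, one subproblem costs $N^{O(\kappa\log(\kappa\log N))}$ operations and recursive calls. No call lowers the level or increases the size, and each call either raises the level or halves the size. The recursion therefore has depth at most $L+\log_2n+1=O(\log(n\log_2q/\delta))$, which gives the stated time.
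\end{proof}

\section{Guarantees at Zero Temperature}\label{sec:zero}

We now apply Theorem~\ref{thm:main} to max-sum problems, and assume that $\Phi^0>-\infty$.

\subsection{Upper and Lower Bounds}

Two annealed values bracket the optimum, and the lower end of the bracket comes with a policy.

\begin{thm}\label{thm:sandwich}
For every max-sum problem and $0<\epsilon\le1/2$,
\[
2\Phi^\epsilon-\Phi^{2\epsilon}\ \le\ \Phi^0\ \le\ \Phi^\epsilon .
\]
The two bounds differ by at most $\epsilon\sum_{i\in B}\log|\X_i|$, and can be estimated to within $\delta$ in time $\exp(\tO(\epsilon^{-1}\log D))$. A randomized policy $\pi$ with $\log J(\pi)\ge2\Phi^\epsilon-\Phi^{2\epsilon}-\delta$ can be executed within the same time bound.
\end{thm}

\begin{proof}
The upper bound and the bound on the difference follow from \eqref{eq:dual}, and the running time from Theorem~\ref{thm:main}. Let $\tau$ be the distribution \eqref{eq:tau} at temperature $\epsilon$. Let $\pi^\epsilon$ consist of its conditionals at the max nodes, and put $H_B=\sum_{i\in B}H_\tau(x_i\mid x_{1:i-1})$. Since $e^{\theta(x)}=e^{\Phi^\epsilon}\prod_i\tau(x_i\mid x_{1:i-1})^{w_i}$, Jensen's inequality gives
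\[
J(\pi^\epsilon)=e^{\Phi^\epsilon}\,\E_\tau\prod_{i\in B}\tau(x_i\mid x_{1:i-1})^\epsilon\ge\exp(\Phi^\epsilon-\epsilon H_B).
\]
Substituting $\tau$ into \eqref{eq:dual} at temperature $2\epsilon$ gives $\Phi^{2\epsilon}\ge\Phi^\epsilon+\epsilon H_B$. Hence $\Phi^0\ge\log J(\pi^\epsilon)\ge2\Phi^\epsilon-\Phi^{2\epsilon}$.

To act at a history $x_{1:i-1}$, we estimate the annealed values $Q(x_{1:i})$ for all $x_i$ to within $\epsilon\delta/(4n)$, using fresh random bits and total failure probability at most $\delta/(4n)$. We then sample $x_i$ with probability proportional to $\exp(\hat Q(x_{1:i})/\epsilon)$. At every history of finite value, each action is chosen with at least $(1-\delta/(4n))e^{-\delta/(2n)}\ge e^{-\delta/n}$ times its probability under $\pi^\epsilon$. Other histories contribute nothing to $J$. Thus $J(\pi)\ge e^{-\delta}J(\pi^\epsilon)$.
\end{proof}

\subsection{Stable Problems}

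The bracket closes quickly when the optimal decisions are robust. We adapt the notion of perturbation stability of \citet{BL} to policies. For a deterministic policy $\sigma$, let $\dev_\sigma(x)$ be the number of $i\in B$ with $x_i\ne\sigma(x_{1:i-1})$.

\begin{mydef}
For $0<\gamma\le1$, a max-sum problem is \emph{$\gamma$-stable} if some deterministic policy $\sigma$ satisfies $\Phi^0(\theta+\gamma\,\dev_\sigma)=\Phi^0(\theta)$.
\end{mydef}

In words, a reward of $\gamma$ for every deviation from $\sigma$ does not increase the optimum. The policy $\sigma$ is unknown to the algorithm and need not have a short description. There are two basic examples.
\begin{enumerate}
\item A marginal MAP problem is $\gamma$-stable if its solution $x_B^*$ remains optimal whenever functions with values in $[0,\gamma]$ are added to the singleton potentials of the max nodes. Here $\sigma$ is the constant policy $x^*_B$.
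\item A problem has \emph{action gap} $\gamma$ if, at every max node and every history of finite value, the best action exceeds all others by at least $\gamma$ in $Q$. The reward then never makes a deviation profitable, so the problem is $\gamma$-stable by backward induction.
\end{enumerate}

\begin{thm}\label{thm:stable}
Given $\gamma$ and a $\gamma$-stable max-sum problem, one can estimate $\Phi^0$ to within $\delta$, and execute a policy with $J(\pi)\ge e^{-\delta}\max_{\pi'}J(\pi')$, in randomized time $\exp(\tO(\gamma^{-1}\log q\log D))$.
\end{thm}

\begin{proof}
Let $0<t\le1$. For any function $f$ on $\X_i$ and any action $a^*$,
\[
t\log\sum_ae^{f(a)/t}\le\max_a\big\{f(a)+\gamma\mathbf 1(a\ne a^*)\big\}+t\log(1+qe^{-\gamma/t}).
\]
We apply this at each max node, with $a^*=\sigma(x_{1:i-1})$. The reward at node $i$ depends only on $x_{1:i}$, so it can be moved inside the operators of the later variables. Backward induction gives
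\[
\Phi^t(\theta)\le\Phi^0(\theta+\gamma\,\dev_\sigma)+nqe^{-\gamma/t}=\Phi^0(\theta)+nqe^{-\gamma/t}.
\]
For $\epsilon=\gamma/(2\log(2nq/\delta))$ we get $\Phi^0\le\Phi^\epsilon\le\Phi^{2\epsilon}\le\Phi^0+\delta/2$. Both bounds of Theorem~\ref{thm:sandwich} are then within $\delta/2$ of $\Phi^0$, and we apply that theorem with accuracy $\delta/2$.
\end{proof}

\textbf{Remark.} In both examples we recover exactly optimal decisions. In the first, every other configuration is worse than $x_B^*$ by a factor of at least $e^{\gamma}$, so for $\delta=\gamma/8$ the policy outputs $x_B^*$ with probability at least $3/4$. In the second, the problem remaining after any history is again $\gamma$-stable, so estimates with $\delta<\gamma/2$ identify the optimal action.

Applying these results to Example~\ref{exa:pomdp} gives the following.

\begin{cor}
Consider a POMDP in which the horizon, $1/\delta$ and the numbers of states, actions and observations are at most $M$. For fixed $\epsilon>0$, its regularized value $\Phi^\epsilon$ can be estimated to within $\delta$ in time $M^{O(\log M\log\log M)}$. If it is $\gamma$-stable, a policy within a factor $e^{-\delta}$ of the unregularized optimum can be executed in time $\exp(\gamma^{-1}\log^{O(1)}M)$.
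\end{cor}

\section{Lower Bounds}\label{sec:lower}

We use the randomized exponential time hypothesis (ETH) in the following form: there is $c_0>0$ such that no bounded-error randomized algorithm decides 3-SAT with $M$ clauses in time $O(2^{c_0M})$. This is equivalent to the usual form in terms of variables, by the sparsification lemma \citep{IPZ}.

The lower bounds hold for marginal MAP on a \emph{hidden Markov chain}, that is, a path of sum nodes with one max node attached to each. This is the running example of \citet{LI13}. It is a tree, so $D\le q^2$.

\begin{thm}\label{thm:lower}
Under the randomized ETH there is $c>0$ such that the following hold on hidden Markov chains.
\begin{enumerate}
\item[{\rm (i)}] For every fixed rational $\epsilon\in(0,c]$, no randomized algorithm running in time $O((nq)^{c/\epsilon})$ estimates $\Phi^\epsilon$ to within $1$, or $\Phi^0$ to within $\epsilon|B|$.
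\item[{\rm (ii)}] For every fixed rational $\gamma\in(0,1]$, no randomized algorithm running in time $O((nq)^{(c/\gamma)\log(nq)})$ estimates $\Phi^0$ to within $1$ on all $\gamma$-stable problems.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. The max nodes propose satisfying assignments for groups of clauses, and the sum nodes check their consistency with a random fingerprint. The idea of viewing the chain as a small-space verifier goes back to \citet{Condon}.

Part (i) shows that the product $\kappa\log D$ in the exponent of Theorem~\ref{thm:main} is necessary. Part (ii) shows that Theorem~\ref{thm:stable} cannot be improved to polynomial time, even for constant $\gamma$ on a tree.

\section{Conclusion and Further Directions}\label{sec:conclusion}

At positive temperature, the worst-case exponent of approximate mixed inference is the temperature ratio times $\log D$, up to logarithmic factors and assuming the randomized ETH. Constrained elimination orders are a limitation of variable elimination, and they can be avoided by refining separator bounds with the proximal point method. The same holds at zero temperature when the optimal policy is stable.

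We do not know whether polynomial time is possible on trees for a fixed temperature ratio and an arbitrary order, since our superpolynomial lower bound concerns zero temperature only. The nested sampling in our algorithm is also far from practical. Theorem~\ref{thm:refine} uses no graph structure, so it would be natural to try it with mini-bucket bounds as guides and with fitted functions in place of the stored tables.

\appendix

\section{Proof of Lemma~\ref{lem:particle}}\label{app:particle}

\begin{proof}
We use sequential importance resampling \citep[see][]{DelMoral} with $M=\lceil16n^3R/\eta^2\rceil$ particles. For a measure $\mu$ on nodes, write $\langle\mu,f\rangle=\sum_u\mu(u)f(u)$. We start from the unit mass at $v$ and move down one depth at a time.

Given the current measure $\mu$, define a measure on the children by $\nu(c)=\mu(u)\pi_u(c)^{1-w_u}$. By \eqref{eq:Zpi}, $\langle\nu,Z^\pi\rangle=\langle\mu,Z^\pi\rangle$. Draw $M$ independent nodes with probabilities $\nu(c)g(c)/\langle\nu,g\rangle$. The next measure $\mu'$ gives mass $\langle\nu,g\rangle/(Mg(c))$ to each drawn node $c$, counted with multiplicity.

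Conditionally on $\mu$, the number $\langle\mu',Z^\pi\rangle$ is an average of $M$ independent copies of
\[
Y=\langle\nu,g\rangle\,Z^\pi(c)/g(c).
\]
We have $\E Y=\langle\mu,Z^\pi\rangle$ and $0\le Y\le\langle\nu,g\rangle\le R\,\E Y$, so $\mathrm{Var}(Y)\le R(\E Y)^2$. By Chebyshev's inequality, the step changes $\langle\mu,Z^\pi\rangle$ by a relative error of more than $\eta/(2n)$ with probability at most $4n^2R/(M\eta^2)\le1/(4n)$.

After at most $n$ steps the measure is supported on leaves, where $\langle\mu,Z^\pi\rangle$ can be evaluated. With probability at least $3/4$ it is within a factor $e^{\pm\eta}$ of $Z^\pi(v)$. One run uses $O(nqM)$ queries, and we return the median of $O(\log(1/\beta))$ runs.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take a 3-CNF formula with $M$ clauses, where $M$ is large. Split the clauses into $m$ groups of size at most $\lceil M/m\rceil$, and attach a bit to each occurrence of a variable. The max node $x_i$ ranges over the settings of the bits of group $i$ that satisfy all its clauses, so $|\X_i|\le7^{\lceil M/m\rceil}$. The formula is satisfiable exactly when some $x_B$ gives equal bits to all occurrences of each variable. This is a system of at most $3M$ linear equations over $\F_2$. We leave room for $3M+1$ further affine equations and pad with trivial ones, so that the system reads
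\[
\sum_{i=1}^my_i(x_i)=0,\qquad y_i(x_i)\in\F_2^{E},\qquad E=7M.
\]

Let $\F$ be a finite field of characteristic two, and put $f_r(y)=\sum_{j=1}^Ey_jr^{j-1}$ for $r\in\F$ and $y\in\F_2^E$. The $i$th sum node is a triple $(r_i,s_i,x_i')\in\F\times\F\times\X_i$. Factors with values in $\{0,1\}$ enforce
\[
x_i'=x_i,\qquad r_i=r_{i-1}\ \ (i>1),\qquad s_i=s_{i-1}+f_{r_i}(y_i(x'_i)),\qquad s_m=0,
\]
where $s_0=0$. This is a hidden Markov chain with $n=2m$, and it can be built in time $\mathrm{poly}(M,q)$. Summing out the chain leaves $Z(x_B)$, the number of roots of the polynomial $r\mapsto f_r(\sum_iy_i(x_i))$. Hence $Z(x_B)=|\F|$ if $x_B$ solves the system, and $Z(x_B)\le E$ otherwise.

(i) Take $m=M$, and let $|\F|$ be the least power of two that is at least $8E\,2^{3\epsilon M}$. If the formula is satisfiable, then
\[
\Phi^\epsilon\ge\Phi^0\ge\log E+\log8+\epsilon M\log8 .
\]
If not, then $\Phi^0\le\log E$ and $\Phi^\epsilon\le\log E+\epsilon M\log7$. Since $\log8>2$, either of the two estimates decides satisfiability. We have $nq\le2^{6\epsilon M}\mathrm{poly}(M)$ and $\epsilon\le c$. Building the model and running the assumed algorithm therefore takes time $2^{O(cM)}\mathrm{poly}(M)$, with an absolute constant in the exponent. For small $c$ this contradicts the randomized ETH.

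(ii) Take $m=\lceil\sqrt{M/\gamma}\,\rceil$. Choose $j$ uniformly from $\{0,\dots,3M+1\}$ and add $j$ uniformly random affine equations in the bits. If the formula is satisfiable, exactly one solution remains with probability $\Omega(1/M)$ \citep{VV}. If it is not, there is no solution.

Give every variable an additional state $\bot$. Extend the factors so that either all variables equal $\bot$ or none does, and give the all-$\bot$ configuration weight $Z_0=E\lceil e^{\gamma m}\rceil$. Let $|\F|$ be the least power of two that is at least $Z_0\lceil e^{\gamma m}\rceil$.

If the system has no solution, the all-$\bot$ configuration beats every other $x_B$ by a factor of at least $e^{\gamma m}$, and $\Phi^0=\log Z_0$. If it has exactly one solution, that solution beats every other $x_B$ by such a factor, and $\Phi^0\ge\log Z_0+\gamma m$. There are only $m$ max nodes, so the problem is $\gamma$-stable in both cases. For large $M$ we have $\gamma m>2$, and an estimate to within $1$ distinguishes them.

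We repeat this test for $O(M)$ independent choices of the equations. In each test we stop the algorithm at its time bound and take the median of $O(\log M)$ runs, so that with high probability no stable instance is misjudged. We accept if some test reports a solution. An unsatisfiable formula always yields a stable instance, so this decides satisfiability with bounded error. Finally,
\[
\log(nq)\le4\gamma m+(M/m)\log7+O(\log M)\le7\sqrt{\gamma M}
\]
for large $M$. The total time is $e^{49cM+o(M)}$, which contradicts the randomized ETH for small $c$.
\end{proof}

\end{document}
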